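# Complete and Stable SO(3) Moment Invariants at Near-Linear Arithmetic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A rotation-invariant layer should discard nothing except orientation, and it should cost little more than reading its input. We prove that both are possible in three dimensions, in the sense of arithmetic complexity. For spherical moments of arbitrary types and total dimension $D$, we construct an $\mathrm{SO}(3)$-invariant map with $D\,\mathrm{polylog}\,D$ features. It separates all orbits, including those of symmetric patterns, and is bi-Lipschitz with distortion polynomial in $D$. On every unit input it can be evaluated to accuracy $\varepsilon$ with $D\,\mathrm{polylog}(D/\varepsilon)$ exact real operations, given precomputed tables whose existence we prove probabilistically. The same holds for $\mathrm O(3)$. Size and operation count are optimal up to logarithmic factors. The construction starts from the fact that the square of a nonzero moment of type $l$ always has a sizable component of positive type $O(\sqrt l)$.

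---

Spherical moments describe local geometry in volumetric images, shapes and atomic environments. A network can carry them as equivariant features, or it can convert them into rotation invariants and continue with ordinary scalar layers. The second design is simpler, but its value depends on how much the conversion loses and how much it costs.

Karella et al. [1] study this question in the plane. Their layer has linear cost, but relies on a reference moment that can vanish. Their map that distinguishes all patterns has quadratically many features. They suggest extending the approach to three dimensions through planar reductions.

Three dimensions are harder, because a moment of type $l$ has $2l+1$ coordinates that rotations mix. Low-order descriptors confuse some patterns [2], and the usual guarantees for the bispectrum concern generic inputs [3]. General methods separate all orbits with about $2D$ features [4, 5], but each feature reads the whole input, so direct evaluation takes at least order $D^2$ operations. We know of no published continuous map that separates all orbits for unbounded types at near-linear cost.

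We give such a map, and it is also polynomially stable. The construction has three steps. First, we obtain **references that never all vanish** by repeatedly reducing type $l$ to types $O(\sqrt l)$. Second, we show that these references yield **either one axis or a list of frames**. An axis reduces the problem to the plane. Third, when there are many frames, we **divide the reading of the input among them** so that no part is missed. For a spherical signal of band limit $L$, the cost is $L^2$ up to logarithms. In comparison, a single correlation over the rotation group has order $L^3$ samples.

## 1 Background: Discriminative and Stable Invariant Maps

### 1.1 Spherical Moments and Irreducible Representations of SO(3)

Let $G=\mathrm{SO}(3)$, with the rotation angle as its metric. Let $V_l$ be the space of real spherical harmonics of degree $l$, normed using the uniform probability measure on $S^2$. Its elements are **moments of type $l$**. Every finite-dimensional orthogonal representation has the form

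$$V=V_{l_1}\oplus\dots\oplus V_{l_n},\qquad D=\dim V=\sum_j(2l_j+1).$$

Repeated types account for radial functions and channels. A rotation by angle $\theta$ moves $v\in V_l$ by at most $l\theta\|v\|$.

In the standard complex basis, $v\in V_l$ corresponds to the binary form

$$f_v(a,b)=\sum_{\mu=-l}^{l}\binom{2l}{l+\mu}^{1/2}v_\mu\,a^{l+\mu}b^{l-\mu},$$

and rotations act by unitary substitutions. Put $F_v(g)=(g^{-1}v)_l$. This is the value of $f_v$ at a unit vector $(a,b)$ determined up to sign by $g$, and every unit vector occurs. Here $|b/a|=\tan(\theta/2)$, where $\theta$ is the angle between $e_3$ and $ge_3$.

The modulus of $F_v(g)$ depends only on $ge_3$. It defines the **Husimi function** $Q_v(ge_3)=|F_v(g)|^2$, which satisfies

$$Q_{gv}(p)=Q_v(g^{-1}p),\qquad 0\le Q_v\le\|v\|^2,\qquad \int_{S^2}Q_v=\frac{\|v\|^2}{2l+1}.\tag{1}$$

The last identity is Schur orthogonality.

### 1.2 Stability and Cost

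The distance between two patterns up to rotation is $d(x,y)=\min_g\|x-gy\|$. An invariant map is **discriminative**, or complete, if it separates all pairs with $d(x,y)>0$. We ask in addition that it preserve $d$ up to polynomial factors.

We count exact real arithmetic operations, comparisons, elementary functions, integer parts of logarithms, word-size integer operations and table look-ups at unit cost. Tables may depend on $V$ and on the accuracy $\varepsilon$, but not on the input. Their size is polynomial in $D$ and $\log(1/\varepsilon)$.

We write $a\preceq b$ for $a\le D^{O(1)}b$. Unless a constant is given, "Lipschitz" means Lipschitz with constant $D^{O(1)}$. The symbol $\tilde O$ hides powers of $\log D$ and, in the cost of an approximation, of $\log(1/\varepsilon)$. All implied constants are absolute.

We use three standard algorithms.

- A moment of type $l$ can be rotated in $\tilde O(l)$ operations. The substitution factors into scalings, swaps and Taylor shifts [6].
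- The function $F_v$ can be evaluated at $s$ rotations in $\tilde O(l+s)$ operations, by multipoint polynomial evaluation [6].
- The coefficients of a spherical function of degree less than $N$ are given by a quadrature with bounded weights on $O(N^2)$ points. They can all be computed in $O(N^2\log^2N)$ operations [7].

## 2 Building SO(3)-Invariant Layers at Near-Linear Cost

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every orthogonal representation $V$ of $\mathrm{SO}(3)$ or $\mathrm O(3)$ of dimension $D\ge3$, there is an invariant map $\Phi:V\to\mathbb R^N$ with $N\le CD\log^CD$ and*

$$D^{-C}d(x,y)\le\|\Phi(x)-\Phi(y)\|\le d(x,y)\qquad\text{for all }x,y\in V.$$

*For every $x$ and $0<\varepsilon<1/2$, the value $\Phi(x)$ can be computed to within $\varepsilon\|x\|$ with at most $CD\log^C(D/\varepsilon)$ operations in the model of Section 1.2.*

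A small slice through a principal orbit has dimension at least $D-3$ and meets each orbit at most once. By invariance of domain, a continuous discriminative map needs at least $D-3$ outputs. The size and cost in Theorem 1 are therefore optimal up to logarithmic factors.

We now state the components and assemble them. Their proofs are in the appendices.

### 2.1 Reference Layer: From Moments to Lines and Frames

A **reference** is either a line through the origin or a **frame**. By a frame we mean a coset $gH$ of a finite subgroup $H\subset G$. Only a fixed finite collection of subgroups $H$, independent of $V$, will occur. Lines and frames carry their quotient metrics.

A **list** $R=(w_i,r_i)_{i\le M}$ consists of a probability vector $w$ and references $r_i$. The kind of each $r_i$, including its subgroup, is fixed in advance. References of weight zero are ignored. Rotations act on the references and fix the weights.

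The **gap** between two lists is the largest of the numbers $|w_i-w_i'|$ and, for indices with $w_iw_i'>0$, the distances $\operatorname{dist}(r_i,r_i')$. Lipschitz bounds involving lists refer to the gap.

**Proposition 2.** *Suppose all $l_j\ge1$, and let $\mathbb S$ be the unit sphere of $V$. There is an equivariant Lipschitz map $x\mapsto R(x)$ from $\mathbb S$ to lists of length $M=\tilde O(D)$. A list at gap at most $\varepsilon$ from $R(x)$ can be computed in $\tilde O(D)$ operations.*

Processing the whole input once for each reference would have quadratic cost. The next step separates two situations in which this can be avoided.

**Proposition 3.** *From a list of length $M=\tilde O(D)$ one can compute, in $\tilde O(D)$ operations:*

- *invariant Lipschitz weights $\chi_1,\chi_2\in[0,1]$ with $1\preceq\max(\chi_1,\chi_2)$;*
- *a line $\ell$, when $\chi_1>0$;*
- *a list $R^*$ consisting of frames, of length at most $M+M^2$ and with at most $3M$ positive weights, when $\chi_2>0$.*

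*Both $\ell$ and $R^*$ are equivariant and Lipschitz on their domains.*

### 2.2 Readout Layers: Keeping All Information

Let $z$ range over lines, or over a class of lists. A **readout** is a map $\Psi(x,z)$, for $x\in\mathbb S$, with four properties.

1. *Invariance:* $\Psi(gx,gz)=\Psi(x,z)$.
2. *Stability:* $\Psi$ is Lipschitz and $\|\Psi\|\preceq1$.
3. *Discriminability:* $d(x,y)\preceq\|\Psi(x,z)-\Psi(y,z')\|$ for all $x,y,z,z'$.
4. *Cost:* $\Psi$ has $\tilde O(D)$ outputs and is computed exactly in $\tilde O(D)$ operations.

**Proposition 4.** *There is a readout $\Psi_1$ for lines.*

**Proposition 5.** *If all $l_j\ge1$, there is a readout $\Psi_2$ for lists of frames of length $D^{O(1)}$ with $\tilde O(D)$ positive weights.*

### 2.3 The Assembled Invariant Layer

We will repeatedly use a product rule. Suppose $w$ is a Lipschitz function with values in $[0,1]$, and $F$ is Lipschitz and polynomially bounded on $\{w>0\}$. Then $wF$, extended by zero, is Lipschitz. If both weights being compared are positive, this is the usual estimate. If one vanishes, the difference is at most $|w-w'|\sup\|F\|$.

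*Proof of Theorem 1.* Consider first $\mathrm{SO}(3)$. Moments of type $0$ are output unchanged, so assume all $l_j\ge1$. For $x\in\mathbb S$, apply Proposition 3 to $R(x)$ and set

$$\Psi(x)=\big(\chi_1,\ \chi_1\Psi_1(x,\ell),\ \chi_2,\ \chi_2\Psi_2(x,R^*)\big).$$

This map is invariant, Lipschitz and polynomially bounded. The formula is also Lipschitz in the list, so it suffices to compute $R(x)$ to accuracy $\varepsilon D^{-O(1)}$.

Given $x,y\in\mathbb S$, choose $b\in\{1,2\}$ with $1\preceq\chi_b(x)$. If $\chi_b(y)=0$, then $d(x,y)\le2\preceq\|\Psi(x)-\Psi(y)\|$. Otherwise, suppressing the references,

$$\chi_b(x)\|\Psi_b(x)-\Psi_b(y)\|\le\|\chi_b(x)\Psi_b(x)-\chi_b(y)\Psi_b(y)\|+|\chi_b(x)-\chi_b(y)|\,\|\Psi_b(y)\|.$$

Discriminability of $\Psi_b$ again gives $d(x,y)\preceq\|\Psi(x)-\Psi(y)\|$.

Now put $\hat x=x/\|x\|$, $\Phi(x)=\|x\|\,(1,\Psi(\hat x))$ and $\Phi(0)=0$. This extension is Lipschitz, and by invariance it is Lipschitz for $d$. For nonzero $x,y$,

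$$d(x,y)\le\big|\|x\|-\|y\|\big|+\|x\|\,d(\hat x,\hat y),$$

$$\|x\|\,\|\Psi(\hat x)-\Psi(\hat y)\|\le(1+\sup\|\Psi\|)\,\|\Phi(x)-\Phi(y)\|.$$

These give the lower bound. If $x$ or $y$ is zero, the first coordinate gives it. Rescaling $\Phi$ makes the upper constant $1$.

For $\mathrm O(3)$, let $\pi$ denote the action of $-I$. Encode the unordered pair $\{\Phi(x),\Phi(\pi x)\}$ by Lemma 12, and rescale. ∎

Applied at each position of a field of moments, $\Phi$ produces scalar fields that are equivariant under rigid motions. Pointwise nonlinearities and channel mixing can follow without modification. By the lower bound, every invariant $1$-Lipschitz function of the local moments is a $D^C$-Lipschitz function of these scalars.

## 3 Conclusion and Limitations

In three dimensions, distinguishing all patterns up to rotation requires only near-linear arithmetic cost. This remains true with polynomial stability at symmetric and nearly symmetric inputs.

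The result is asymptotic, and we report no experiments. The constant $C$ is large and has not been optimized. We count exact real operations and claim no bound on bit complexity or floating-point behavior. The tables come from probabilistic existence arguments. The map $\Phi$ is exactly invariant, while its computed value is invariant up to the chosen accuracy. We leave open whether polylogarithmic distortion is possible for $\mathrm{SO}(3)$ at the same cost.

## 4 Related Work

**Moment invariants.** Flusser [8] normalizes planar moments by a fixed reference. Karella et al. [1] use Bézout's identity to build a reference adapted to a known support. Appendix C applies their normalizer to all threshold sets of the magnitudes, in the manner of the Lovász extension [9]. Flexible bases in three dimensions are developed in [10]. Selective bispectra [11] reduce the cost of invariants, with guarantees under nondegeneracy assumptions. Aligning an axis to reduce $\mathrm{SO}(3)$ computations to $\mathrm{SO}(2)$ is the idea of [12].

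**Separating and bi-Lipschitz invariants.** Dym and Gortler [4] extract $2D+1$ separating invariants from parametrized families. Max filtering [13] gives bi-Lipschitz invariants for finite groups, and $2D$ generic templates separate orbits of compact groups [5]. Qaddura [14] proves local lower Lipschitz bounds at orbits of maximal dimension. Every compact orthogonal quotient has finite Euclidean distortion; see [15]. These results do not give near-linear evaluation. Our reduction from many copies of a representation to a bounded number is a form of Weyl's polarization, whose metric version is studied in [16].

**Frames and spin states.** Dym, Lawrence and Siegel [17] show that continuous canonicalization is often impossible, and introduce weighted frames. Our lists are of this kind, but each frame reads only part of the input. The use of binary forms for spin states goes back to Majorana [18]. States whose low multipoles vanish are called anticoherent [19], and Lemma 10 is a quantitative limit on anticoherence. The thinning in Appendix D adapts geometric random ranks from skip lists [20] and the sampling argument behind $\varepsilon$-nets [21].

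## References

[1] T. Karella, E. Shinkle, A. E. A. Allen, P. Swart, N. Lubbers, R. Bujack. On making SE(2)-invariant networks optimal. arXiv:2610.17424, 2026.

[2] S. Pozdnyakov et al. Incompleteness of atomic structure representations. *Phys. Rev. Lett.*, 2020.

[3] A. Bandeira et al. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 2023.

[4] N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

[5] D. Mixon, Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. arXiv preprint, 2022.

[6] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, 2013.

[7] J. Driscoll, D. Healy. Computing Fourier transforms and convolutions on the 2-sphere. *Adv. Appl. Math.*, 1994.

[8] J. Flusser. On the independence of rotation moment invariants. *Pattern Recognition*, 2000.

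[9] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[10] R. Bujack et al. Flexible moment-invariant bases from irreducible tensors. arXiv preprint, 2025.

[11] J. Mathe, A. Myers, S. Mataigne, N. Miolane. bispectrum: Selective G-bispectra made practical. arXiv:2605.07270, 2026.

[12] S. Passaro, C. L. Zitnick. Reducing SO(3) convolutions to SO(2) for efficient equivariant GNNs. *ICML*, 2023.

[13] J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039.

[14] Y. Qaddura. A max filtering local stability theorem with application to weighted phase retrieval and cryo-EM. arXiv:2403.14042.

[15] B. Blum-Smith, H. Derksen, D. Mixon, Y. Qaddura, B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.

[16] C. Anderson. Bilipschitz polarization of orthogonal quotients. arXiv:2612.00493, 2026.

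[17] N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[18] E. Majorana. Atomi orientati in campo magnetico variabile. *Nuovo Cimento*, 1932.

[19] J. Zimba. "Anticoherent" spin states via the Majorana representation. *Electron. J. Theor. Phys.*, 2006.

[20] W. Pugh. Skip lists: a probabilistic alternative to balanced trees. *Commun. ACM*, 1990.

[21] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[22] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[23] M. Talagrand. Selecting a proportion of characters. *Israel J. Math.*, 1998.

[24] D. Varshalovich, A. Moskalev, V. Khersonskii. *Quantum Theory of Angular Momentum*. World Scientific, 1988.

[25] D. Dobkin, D. Kirkpatrick. Determining the separation of preprocessed polyhedra: a unified approach. *ICALP*, 1990.

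## A Sparse Features

### A.1 Compression

**Lemma 6** ([22]). *For $s\le N$ there is a matrix $S$ with $N$ columns, $O(s\log 2N)$ rows and $O(\log 2N)$ nonzero entries per column such that*

$$\tfrac12\|a\|_1\le\|Sa\|_1\le\|a\|_1$$

*whenever $a$ has at most $s$ nonzero entries.*

Suppose a map has $D^{O(1)}$ outputs, of which only $\tilde O(D)$ are nonzero on each input. Differences of its values are also sparse. Applying $S$ therefore leaves $\tilde O(D)$ outputs, costs $\tilde O(D)$ operations, and changes distances by polynomial factors. We call this **compression**.

### A.2 Assignment

**Lemma 7.** *Let $w$ be a probability vector of length $N\preceq1$ with $s$ positive entries, and let $T\preceq1$. There are Lipschitz functions $\omega_{it}(w)\in[0,1]$, for $i\le N$ and $t\le T$, with these properties:*

- *$\omega_{it}=0$ whenever $w_i=0$;*
- *for each $t$, some $\omega_{it}$ equals $1$;*
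- *at most $s+T$ values are positive, and they are computed in $\tilde O(s+T)$ operations.*

*Proof.* We use the north-west corner rule of transportation theory. Divide $[0,1)$ into consecutive intervals of lengths $w_i$, and also into $T$ equal intervals. Let $o_{it}$ be the length of the overlap of the $i$th and $t$th intervals, and put $\omega_{it}=\min(1,NTo_{it})$. The endpoints are Lipschitz in $w$, and $\sum_io_{it}=1/T$. Merging the two sorted sequences of endpoints finds all positive overlaps. ∎

### A.3 Preserving a Subspace

**Lemma 8.** *Fix a constant $q$, and let $q\le T=\tilde O(D)$. There are $\tilde O(D)$ linear maps $E_t:\mathbb R^T\to\mathbb R^q$, of norm at most $\sqrt{qT}$, that can be evaluated together in $\tilde O(D)$ operations. For every subspace $U$ of dimension at most $q$, some $t$ satisfies $\|a\|\preceq\|E_ta\|$ for all $a\in U$.*

*Proof.* Talagrand [23] proved that among any $N$ characters of a compact abelian group, one can select a fixed positive proportion on whose span the $L^1$ and $L^2$ norms agree up to a factor $O(\sqrt{\log N\log\log N})$.

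Apply this to a cyclic group whose order $N=O(T)$ is a power of two. Use $a\in\mathbb R^T$ as the coefficients of $T$ selected characters. One FFT gives $N$ values with mean square $\|a\|^2$ and mean modulus at least $\kappa\|a\|$, where $\kappa=c/\log 2T$. Their real and imaginary parts are $2N$ functionals of norm at most $\sqrt T$. By the Paley–Zygmund inequality, a uniformly random one satisfies

$$\Pr\big[|z(a)|\ge\kappa\|a\|/4\big]\ge\kappa^2/8.$$

We may assume $\dim U=q$. Draw $z_1,\dots,z_q$ independently. Before drawing $z_i$, choose a unit vector $a_i\in U$ annihilated by the earlier functionals. The distance of $z_i|_U$ from their span is at least $|z_i(a_i)|$. So with probability at least $(\kappa^2/8)^q$, the map $E=(z_1,\dots,z_q)$ has determinant of modulus at least $(\kappa/4)^q$ on $U$. Its least singular value there is then at least

$$\eta=(\kappa/4)^q(qT)^{-(q-1)/2}.$$

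The orthonormal $q$-tuples have a net of size $\exp(O(T\log 2T))$ at operator-norm resolution $\eta/(2\sqrt{qT})$. By a union bound, some choice of $\tilde O(D)$ independent maps contains a successful one for every member of the net. For an arbitrary subspace, one of them has least singular value at least $\eta/2$. ∎

## B References That Never All Vanish

### B.1 Reducing the Type

**Lemma 9.** *Let $v\in V_l$ with $l\ge1$, and let $A=\max\sqrt{Q_v}$. Then $Q_v$ has a zero, and $\sqrt{Q_v}$ is $2\sqrt l\,A$-Lipschitz on $S^2$.*

*Proof.* A binary form of positive degree has a zero on the unit sphere of $\mathbb C^2$. This gives the first claim.

For the second, by (1) it suffices to bound the local Lipschitz constant at $e_3$. With $\zeta=b/a$,

$$\sqrt{Q_v}=|f_v(1,\zeta)|\,(1+|\zeta|^2)^{-l}.$$

Hence $|f_v(1,\zeta)|\le eA$ on the circle $|\zeta|=l^{-1/2}$. Cauchy's estimate bounds its derivative at $0$ by $e\sqrt l\,A$. Since $|\zeta|=\tan(\theta/2)$, the local constant is at most $\frac e2\sqrt l\,A$. ∎

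**Lemma 10.** *For each $l\ge1$ there are $t=O(\sqrt l)$ and an equivariant $3$-Lipschitz map $\Gamma:V_l\to V_1\oplus\dots\oplus V_t$ such that*

$$\frac{\|v\|}{4(t+1)(2l+1)}\le\|\Gamma(v)\|\le\|v\|.$$

*For $l\le D$, it can be computed to within $\varepsilon\|v\|$ in $\tilde O(l)$ operations.*

*Proof.* Let $\Pi$ be the projection onto degrees $1,\dots,t$. Put $\Gamma(v)=\Pi Q_v/\|v\|$ and $\Gamma(0)=0$.

*Equivariance and stability.* Equivariance follows from (1). The map $v\mapsto\Pi Q_v$ is the diagonal of a bilinear map of norm at most $1$. This gives the upper bound, and differentiation gives the Lipschitz constant $3$.

*Lower bound.* Let $K$ be the zonal probability kernel proportional to $(\sin(m\theta/2)/\sin(\theta/2))^4$. This Jackson kernel has degree less than $t:=2m$. Before normalization it is $O(\min(m^4,\theta^{-4}))$, and it has order $m^4$ for $\theta\le1/m$. Integrating against $\sin\theta\,d\theta$ shows that the mean of $\theta$ under $K$ is $O(1/m)$.

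By Lemma 9, $Q_v$ is $4\sqrt l\,A^2$-Lipschitz. We can therefore choose $m=O(\sqrt l)$, independently of $v$, so that

$$\|K*Q_v-Q_v\|_\infty\le A^2/4.$$

The function $Q_v$ takes both values $0$ and $A^2$. So $K*Q_v$ has oscillation at least $A^2/2$, and differs from its mean by at least $A^2/4$ somewhere.

A function $P$ of degree at most $t$ satisfies $\|P\|_\infty\le(t+1)\|P\|_2$. Convolution with $K$ multiplies each degree by a number of modulus at most $1$. Thus $\|\Pi Q_v\|_2\ge A^2/(4(t+1))$. Finally, $A^2\ge\|v\|^2/(2l+1)$ by (1).

*Cost.* The value $Q_v(ge_3)$ is the inner product of $v\otimes\bar v$ with the rotated product of a highest and a lowest weight vector. The component of that product in degree $k\le2l$ has squared norm [24]

$$\langle l,l;l,-l\,|\,k,0\rangle^2=\frac{2k+1}{2l+k+1}\prod_{i=1}^k\Big(1-\frac{k}{2l+i}\Big)\le e^{-k^2/(4l)}.$$

There are no components above degree $2l$. So $Q_v$ is uniformly within $\varepsilon D^{-c}\|v\|^2$ of a function of degree $O(\sqrt{l\log(D/\varepsilon)})$, for any fixed $c$. This degree can also be taken to be at most $2l$.

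Choose $N$ just above this degree and $t$. Evaluate $Q_v$ at the $O(N^2)$ quadrature points and apply the fast spherical transform. Both steps cost $\tilde O(l)$. The quadrature amplifies the uniform error by at most a polynomial in $D$, which a suitable $c$ absorbs. ∎

### B.2 Proof of Proposition 2

**Iteration.** Choose a constant $l_0$ such that, for $l>l_0$, Lemma 10 has $t\le l^{2/3}$ and $\|\Gamma(v)\|\ge l^{-3}\|v\|$. In each round, replace every moment of type above $l_0$ by the components of its image under $\Gamma$.

The moments replaced in round $r=0,1,\dots$ have types at most $D^{(2/3)^r}$. There are therefore $O(\log\log D)$ rounds. Each multiplies the total dimension and the Lipschitz constant by at most a constant. We obtain an equivariant Lipschitz map $c(x)=(c_i(x))_i$ with $\tilde O(D)$ components, all of types between $1$ and $l_0$. On $\mathbb S$,

$$1\ge\|c(x)\|\ge D^{-3\sum_r(2/3)^r}=D^{-9}.$$

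Fix $\eta_0=D^{-O(1)}$ such that $\max_i\|c_i\|\ge3\eta_0$ on $\mathbb S$.

**Bounded types.** Let $u$ be a unit vector in $V_k$, where $1\le k\le l_0$. Its orbit is a compact submanifold. Choose $\tau_u>0$ so that the nearest-point projection onto $Gu$ is defined, with a finite Lipschitz constant, on the $2\tau_u$-neighborhood of the orbit. This projection is equivariant. By compactness, finitely many $\tau_u$-neighborhoods cover the unit spheres of these $V_k$. Fix them once and for all.

The stabilizer of $u$ is a proper closed subgroup of $G$. It is therefore finite or preserves a line. Accordingly, a point of $Gu$ determines a frame or a line, smoothly and equivariantly.

For each $c_i$ and each chosen $u$ of the same type, take the reference determined by the projection of $c_i/\|c_i\|$ onto $Gu$. Give it the weight

$$(\|c_i\|-\eta_0)_+\,\Big(2-\frac{\operatorname{dist}(c_i/\|c_i\|,Gu)}{\tau_u}\Big)_+ .$$

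The weights are invariant and Lipschitz, and each reference is Lipschitz where its weight is positive. Their sum is at least $2\eta_0$. Dividing by this sum gives $R(x)$.

**Cost.** Lemma 10 computes $c(x)$ to accuracy $\varepsilon D^{-O(1)}$ in $\tilde O(D)$ operations, because errors pass only through Lipschitz maps. The passage from $c$ to the list remains Lipschitz on this small neighborhood of $c(x)$.

The distance to $Gu$ is a fixed semialgebraic function. So is a suitable choice of unit quaternion representing the projected point. By quantifier elimination, comparing a coordinate of such a function with a number takes $O(1)$ operations. Bisection then evaluates it in $O(\log(D/\varepsilon))$ operations. We renormalize the quaternions, and round the unnormalized weights downward so that zero weights remain zero. ∎

### B.3 Proof of Proposition 3

**The axis.** Choose a unit vector $p_i$ on each line of the list. Let $\lambda$ be the largest eigenvalue of $\sum_{\text{lines}}w_ip_ip_i^{\mathsf T}$, and set $\chi_1=(\lambda-2/3)_+$. The matrix has trace at most $1$. So when $\chi_1>0$, its spectral gap exceeds $1/3$, and its top eigenline $\ell$ is Lipschitz.

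**The frames.** Divide $\mathbb R/\mathbb Z$ into consecutive half-open arcs of lengths $w_i$. Let $I(\tau)$ be the index of the arc containing $\tau$, and put

$$o_{ii'}=\big|\{\tau:I(\tau)=i,\ I(\tau+1/M)=i'\}\big|,\qquad\eta=\frac1{100M}.$$

The numbers $o_{ii'}$ are Lipschitz, and at most $2M$ of them are positive.

Two distinct lines determine the three orthogonal lines spanned by $p_i+p_{i'}$, $p_i-p_{i'}$ and $p_i\times p_{i'}$. This unordered triple is a coset of the octahedral group, hence a frame. Give it the weight $o_{ii'}(\|p_i\times p_{i'}\|-\eta)_+$. It is Lipschitz where this weight is positive. Keep also the original frames, with their weights.

Let $\Omega\le1$ be the total weight of these frames, and set $\chi_2=(\Omega-\eta^2/2)_+$. When $\chi_2>0$, divide the weights by $\Omega$ to obtain $R^*$. All of this is computed in $\tilde O(M)$ operations.

**One weight is large.** Call $\tau$ *marked* if $I(\tau)$ indexes a frame, or if $I(\tau)$ and $I(\tau+1/M)$ index lines whose angle has sine at least $2\eta$. If the marked set has measure at least $\eta$, then $\Omega\ge\eta^2$ and $\chi_2\ge\eta^2/2$.

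Otherwise, for a set of $\tau$ of measure at least $0.99$, the progression $\tau+\mathbb Z/M$ contains no marked point. Every such progression meets the longest arc, whose length is at least $1/M$. That arc therefore belongs to a line $\ell_0$. The sine of the angle is a metric on lines. Following the progression shows that the line indexed by $I(\tau)$ has sine at most $2\eta M=1/50$ with $\ell_0$. Hence $\lambda\ge0.99(1-50^{-2})>5/6$, and $\chi_1>1/6$. ∎

## C The Readout for a Line

### C.1 A Planar Map

**Lemma 11.** *Let $\mathrm{SO}(2)$ act on $\mathbb C^m$ by $x_j\mapsto e^{\mathrm ik_j\alpha}x_j$, where $m=\tilde O(D)$ and $1\le k_j\le D$. There is an invariant Lipschitz map $\Theta$ with $\Theta(0)=0$ and $d(x,y)\preceq\|\Theta(x)-\Theta(y)\|$. It has $\tilde O(D)$ outputs and is computed exactly in $\tilde O(D)$ operations.*

*Proof.* Write $x_j=\rho_ju_j$ with $\rho_j\ge0$ and $|u_j|=1$.

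**Normalizers.** For a nonempty index set $A$, let $\kappa_A=\gcd\{k_j:j\in A\}$. Scan $A$ in increasing order and keep the indices $j_1,\dots,j_b$ at which the running gcd changes. Call the successive gcds $\kappa_1,\dots,\kappa_b$. Then $b\le1+\log_2D$.

For $i=b,\dots,2$, choose $0\le a_i<\kappa_{i-1}/\kappa_i$ so that $\kappa_{i-1}$ divides $\kappa_A-\sum_{i'\ge i}a_{i'}k_{j_{i'}}$. This is possible because $k_{j_i}/\kappa_i$ is coprime to $\kappa_{i-1}/\kappa_i$. The equation $\sum_ia_ik_{j_i}=\kappa_A$ then determines an integer $a_1$.

The monomial $U_A=\prod_iu_{j_i}^{a_i}$ is a Bézout normalizer in the sense of [1]. It has type $\kappa_A$. Its exponents depend only on $A$ and are polynomially bounded.

**Features.** Let $\sigma=e^{-1/m}$ and $A(\lambda)=\{j:\rho_j>\lambda\}$ for $\lambda>0$. Write $U(\lambda)$ and $\kappa(\lambda)$ for the normalizer and gcd of $A(\lambda)$. Let $J(\lambda)\in\{1,\dots,m\}$ be congruent to $\lfloor m\ln\lambda\rfloor$ modulo $m$, and put

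$$I_j=\{\lambda\in[\rho_j/e,\rho_j):J(\lambda)=j\}.$$

For $1\le s,s',j\le m$, define

$$X_{ss'}=\int_{\{|A(\lambda)|=s,\ |A(\sigma\lambda)|=s'\}}U(\lambda)\,\overline{U(\sigma\lambda)}^{\,\kappa(\lambda)/\kappa(\sigma\lambda)}\,d\lambda,$$

$$Z_{sj}=\int_{\{\lambda\in I_j:\ |A(\lambda)|=s\}}u_j\,\overline{U(\lambda)}^{\,k_j/\kappa(\lambda)}\,d\lambda.$$

The exponents are integers. Since the sets $A(\lambda)$ are nested, each integrand is constant on its domain.

**Invariance.** Each integrand has type $0$.

**Cost.** The points $\rho_j$ and $\rho_j/\sigma$ cut out the domains of the $X_{ss'}$, so at most $2m$ of these features are nonzero. The sets $I_j$ are disjoint, and each consists of at most two intervals. Hence at most $3m$ of the $Z_{sj}$ are nonzero. Sorting finds all the domains.

The kept indices of $A\cup\{j\}$ can be found by scanning $j$ together with the kept indices of $A$, since these have the same running gcds. Each successive normalizer therefore costs $\tilde O(1)$. We define $\Theta$ by compressing $(\rho,X,Z)$. It suffices to prove both distance bounds before compression.

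**Stability.** First change the magnitudes by at most $\delta$, keeping the phases. An integrand, or membership in its domain, changes only between the old and new values of some $\rho_j$, $\rho_j/\sigma$ or $\rho_j/e$. Each feature thus changes by $O(m\delta)$.

Next keep the magnitudes and change the phases. Every index $j$ occurring in an integrand satisfies $\rho_j>\sigma\lambda$ throughout the domain. So the domain has length at most $e\rho_j$, and the feature changes by $\preceq\max_j\rho_j|u_j-u_j'|$. Since $\rho_j|u_j-u'_j|\le2|x_j-x_j'|$, the map is Lipschitz.

**Discriminability.** The magnitudes are among the outputs. By stability, we may replace the magnitudes of $y$ by those of $x$ at polynomial cost. So let $y_j=z_jx_j$ with $|z_j|=1$, and assume $x\ne0$. Let $\epsilon$ be the $\ell_1$ distance between the two feature vectors.

Let $U^z(\lambda)$ be the normalizer evaluated at $z$. For $0<\lambda<\max\rho$, define

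$$\phi(\lambda)=\Big|\arg\Big(U^z(\lambda)\overline{U^z(\sigma\lambda)}^{\,\kappa(\lambda)/\kappa(\sigma\lambda)}\Big)\Big|+\sum_{j:\,\lambda\in I_j}\Big|\arg\Big(z_j\overline{U^z(\lambda)}^{\,k_j/\kappa(\lambda)}\Big)\Big|.$$

Constancy of the integrands gives $\int\phi\le\pi\epsilon/2$. Consider the grid $\lambda_t=\sigma^{t+\tau}\max\rho$, for $t=0,1,\dots$. The average of $\sum_t\lambda_t\phi(\lambda_t)$ over $\tau\in(0,1]$ is $m\int\phi$. So we can fix $\tau$ with

$$\sum_t\lambda_t\phi(\lambda_t)\le2m\epsilon.\tag{2}$$

We claim that one angle $\alpha$ satisfies, for every $t$,

$$\big|\arg\big(U^z(\lambda_t)e^{-\mathrm i\kappa(\lambda_t)\alpha}\big)\big|\le\sum_{t'<t}\phi(\lambda_{t'}).\tag{3}$$

Choose $\alpha$ to satisfy (3) for $t=0$. Suppose (3) holds up to $t$, and put

$$r=\kappa(\lambda_t)/\kappa(\lambda_{t+1}),\qquad\zeta=U^z(\lambda_{t+1})e^{-\mathrm i\kappa(\lambda_{t+1})\alpha}.$$

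Then $|\arg\zeta^r|\le\sum_{t'\le t}\phi(\lambda_{t'})$. Adding multiples of $2\pi/\kappa(\lambda_t)$ to $\alpha$ preserves the earlier inequalities, and multiplies $\zeta$ by any desired $r$th root of unity. One choice gives (3) for $t+1$. No change is needed when $r=1$, so $\alpha$ changes only finitely often. This proves the claim.

If $\rho_j>0$, the interval $[\rho_j/e,\rho_j)$ contains $m$ consecutive grid points. One of them, $\lambda_t$, lies in $I_j$. By (2) and (3),

$$|y_j-e^{\mathrm ik_j\alpha}x_j|\le\rho_jD\sum_{t'\le t}\phi(\lambda_{t'})\le eD\sum_{t'\le t}\lambda_{t'}\phi(\lambda_{t'})\le2eDm\epsilon.$$

Thus $d(x,y)\preceq\epsilon$. ∎

Coordinates of type $0$ are included in $\Theta$ by outputting them unchanged.

### C.2 Unordered Pairs

**Lemma 12.** *Unordered pairs of vectors in $\mathbb R^m$, where $m=\tilde O(D)$, have an encoding with polynomial distortion for the matching distance. Its size and cost are $\tilde O(D)$.*

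*Proof.* Encode $\{a,b\}$ by $(a+b,\Theta(a-b))$, with all types equal to $1$. For real vectors, $\min_\alpha\|u-e^{\mathrm i\alpha}u'\|=\min_\pm\|u\pm u'\|$. The claim follows from Lemma 11. ∎

### C.3 Proof of Proposition 4

Under rotations about $e_3$, the space $V_l$ splits into planar types $0,\dots,l$. So Lemma 11 applies to $V$.

Given a line $\ell$, choose $g_+,g_-\in G$ taking $e_3$ to its two unit vectors. Let $\Psi_1(x,\ell)$ be the encoding of

$$\{\Theta(g_+^{-1}x),\ \Theta(g_-^{-1}x)\}.$$

This does not depend on the choices and is invariant. Nearby lines admit nearby choices of $g_\pm$, which gives stability. If two encodings are within $\epsilon$, Lemmas 11 and 12 show that some rotation of $x$ is within $D^{O(1)}\epsilon$ of some rotation of $y$. The two rotations of the input cost $\tilde O(D)$. ∎

## D The Readout for a List of Frames

Each frame will sample the functions $F_{x_j}$ at a few places. Since the frames have arbitrary relative positions, a fixed division of the work could leave part of the sphere unsampled. We first choose the places adaptively.

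### D.1 Covering the Sphere

**Lemma 13.** *For the lists in Proposition 5, there are $D^{O(1)}$ labels $\nu$, each specifying a frame index $i$, a moment index $j$ and a point $\xi\in S^2$. They have invariant Lipschitz weights $w_\nu(R)\in[0,1]$, vanishing when $w_i=0$, such that for every list:*

1. *For each $j$ and $p\in S^2$, some label with moment index $j$ has weight $1$ and satisfies $\operatorname{dist}(g\xi,p)\le1/(4\sqrt{l_j})$ for some $g\in r_i$.*
2. *Only $\tilde O(D)$ weights are positive, and they are computed in $\tilde O(D)$ operations.*

*Proof.*

**Nodes.** Let $B=\lceil\log_2D\rceil$ and $\delta_h=4B^{-h}$. Let $h_j$ be the least $h$ with $\delta_h\le1/(4\sqrt{l_j})$, so that $B^{h_j}\le16B\sqrt{l_j}$. For $h\ge1$, fix a maximal $\delta_h/2$-separated set $\mathcal N_h\subset S^2$.

A node of depth $h\le h_j$ is a tuple $\nu=(i,j,\xi_0,\dots,\xi_h)$ with

$$\xi_0=e_3,\qquad\xi_a\in\mathcal N_a,\qquad\operatorname{dist}(\xi_a,\xi_{a-1})\le2\delta_{a-1}.$$

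Its points are $P_\nu=\{g\xi_h:g\in r_i\}$. Each node has $O(B^2)$ children, so there are $D^{O(1)}$ nodes. The labels are the nodes of depth $h_j$, with $\xi=\xi_{h_j}$.

Give the nodes independent positive integer ranks with $\Pr[\text{rank}>k]=2^{-k}$. Fix $\Lambda=O(\log D)$ so that all ranks are at most $\Lambda$ with probability at least $3/4$. Put $\beta=1/(4\Lambda)$.

**Weights.** At depth $0$, use the weights $\omega_{ij}$ of Lemma 7. At depth $h\ge1$, let $v_\nu$ be the weight of the parent of $\nu$.

A *competitor* of $\nu$ is a pair $(\nu',p')$ such that $\nu'$ has the same depth and moment index, $\nu'$ has higher rank, $v_{\nu'}>0$, and $p'\in P_{\nu'}$. If $v_\nu>0$ and $p\in P_\nu$, put

$$\Delta(\nu,p)=\min\Big\{v_\nu,\ \min_{(\nu',p')}\max\Big(\frac{\operatorname{dist}(p,p')}{\delta_h},\ v_\nu-v_{\nu'}\Big)\Big\},$$

where an empty minimum is infinite. Let $\Delta_\nu=\max_{p\in P_\nu}\Delta(\nu,p)$, with $\Delta_\nu=0$ if $v_\nu=0$. Define

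$$w_\nu=\min\{1,(\Delta_\nu/\beta-1)_+\}.$$

These weights are invariant. A node has weight zero whenever its parent does.

**Coverage.** Assume all ranks are at most $\Lambda$. We show by induction that, for each $j$, the points of the nodes of depth $h$ and weight $1$ are $\delta_h$-dense. This holds at depth $0$ because $\delta_0>\pi$.

Given a target $p^*$, take a node of depth $h-1$ and weight $1$ with $\operatorname{dist}(g\xi_{h-1},p^*)\le\delta_{h-1}$. Choose $\xi_h\in\mathcal N_h$ within $\delta_h/2$ of $g^{-1}p^*$. This defines a child $\nu$ with $v_\nu=1$, having a point $p$ within $\delta_h/2$ of $p^*$.

If $\Delta(\nu,p)\ge2\beta$, then $w_\nu=1$ and we stop. Otherwise, provided $v_\nu\ge2\beta$, there is a competitor with

$$\operatorname{dist}(p,p')<2\beta\delta_h,\qquad v_{\nu'}>v_\nu-2\beta.$$

Move to it and repeat. Ranks increase, so there are fewer than $\Lambda$ moves. The parent weights therefore stay above $1/2\ge2\beta$, and the total displacement is below $\delta_h/2$. We end at a node of weight $1$ with a point within $\delta_h$ of $p^*$.

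**Stability.** Consider two lists at gap $\theta$, and let $\epsilon_h$ be the largest difference between their weights at depth $h$. Then $\epsilon_0\preceq\theta$. We claim that at depth $h$,

$$|\Delta_\nu-\Delta'_\nu|\le2\epsilon_{h-1}+2\theta/\delta_h.\tag{4}$$

If $v_\nu$ vanishes for one list, this follows from $0\le\Delta_\nu\le v_\nu$. Otherwise the points of $P_\nu$ for the two lists can be matched within distance $\theta$. The term of a competitor present for both lists changes by at most the right side of (4). A competitor present for only one list has parent weight at most $\epsilon_{h-1}$. Its term is then at least $v_\nu-\epsilon_{h-1}$, while the minimum for the other list is at most $v_\nu+\epsilon_{h-1}$. This proves (4).

Consequently $\epsilon_h\le8\Lambda(\epsilon_{h-1}+\theta/\delta_h)$. We have $8\Lambda\le B^{O(1)}$ and $B^h\preceq1$. So all $w_\nu$ and $\Delta_\nu$ are Lipschitz, with a constant independent of the ranks.

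**Sparsity.** Choose a finite family of lists such that every admissible list has all its $\Delta_\nu$ within $\beta/2$ of those of some member. By stability, it suffices to specify the support, and the weights and frames on it to accuracy $D^{-O(1)}$. The family therefore has size $\exp(\tilde O(D))$ and is independent of the ranks.

Fix a member and a depth $h\ge1$. Condition on the ranks at smaller depths, which determine all $v_\nu$. For each $j$ with $h_j\ge h$, partition a copy of $S^2\times[0,1]$ into boxes of spherical diameter at most $\beta\delta_h/2$ and height at most $\beta/2$. The total number of boxes is

$$P=O\Big(\beta^{-3}B^2\sum_jl_j\Big)=\tilde O(D).$$

A node with $v_\nu>0$ *visits* the boxes of its copy that contain some $(p,v_\nu)$ with $p\in P_\nu$. If $\Delta_\nu>\beta/2$, then $\nu$ visits a box that no node of higher rank visits.

Fix a rank $k$ and a set $\mathcal U$ of boxes. Consider the event that the visitors of $\mathcal U$ include at least $s$ nodes of rank $k$ and none of higher rank. Given which nodes have rank at least $k$, each of them independently has higher rank with probability $1/2$. So this event has probability at most $2^{-s}$.

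Take a union bound over the $2^P$ sets, the ranks $k\le\Lambda$, the depths and the family of lists. For a suitable $s=\tilde O(D)$, none of the events occurs, with probability at least $3/4$. Fix ranks for which this holds and all ranks are at most $\Lambda$.

Now let $\mathcal U$ consist of the boxes with no visitor of rank above $k$. It follows that, for each member of the family and each depth, fewer than $s$ nodes of rank $k$ have $\Delta_\nu>\beta/2$. For an arbitrary list, $w_\nu>0$ requires $\Delta_\nu>\beta$. Hence at most $\Lambda s$ weights are positive at each depth $h\ge1$. Lemma 7 gives the bound at depth $0$.

**Cost.** We generate only the children of nodes of positive weight. There are $\tilde O(D)$ of these.

For each depth, moment index and rank, sort the competitors by decreasing parent weight $v_{(1)}\ge v_{(2)}\ge\cdots$. Let $d_a(p)$ be the distance from $p$ to the nearest of the first $a$ competitors. The inner minimum in $\Delta(\nu,p)$ equals

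$$\min_a\max\big(d_a(p)/\delta_h,\ v_\nu-v_{(a)}\big).$$

The first argument is nonincreasing in $a$ and the second is nondecreasing. Binary search therefore finds the minimum.

Each prefix is a union of logarithmically many dyadic blocks. Finding the nearest point of a block on the sphere is an extreme-point query on its convex hull in $\mathbb R^3$. Such a query takes logarithmic time after near-linear preprocessing [25]. The total cost is $\tilde O(D)$. ∎

### D.2 Rewriting the Input in Bounded Types

Let $W_0$ be the space of real polynomial functions on $G$ of a sufficiently large constant degree, with the left translation action. For a frame $r$ with subgroup $H$, define elements of $W_0$ using the Frobenius norm:

$$\iota(r)=\prod_{g\in r}\|\cdot-\,g\|_F^2,\qquad b_H=\prod_{h\in H\setminus\{1\}}\|\cdot-\,h\|_F^2.$$

The zero set of $\iota(r)$ is $r$. Thus $\iota$ is an equivariant embedding of $G/H$, and is bi-Lipschitz with absolute constants. Evaluating on $H$ shows that the translates $hb_H$, for $h\in H$, are linearly independent.

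For each label $\nu$ of Lemma 13, with data $(i,j,\xi)$, fix a rotation $\gamma_\xi$ taking $e_3$ to $\xi$. Let $H$ be the subgroup of $r_i$, and define

$$Y_\nu(x,R)=w_\nu\Big(1,\ \iota(r_i),\ \sum_{g\in r_i}F_{x_j}(g\gamma_\xi)\,gb_H\Big).$$

This lies in the fixed representation $W=\mathbb R\oplus W_0\oplus(W_0\otimes\mathbb C)$.

Since $F_{\gamma v}(\gamma g)=F_v(g)$, the map $Y=(Y_\nu)_\nu$ is equivariant. It is Lipschitz by the product rule. It has $\tilde O(D)$ nonzero entries, and one multipoint evaluation for each $j$ computes them in $\tilde O(D)$ operations.

We claim that for all $x,y\in\mathbb S$ and all lists $R,R'$,

$$\|x-y\|\preceq\epsilon:=\|Y(x,R)-Y(y,R')\|.\tag{5}$$

We may assume $\epsilon\le1/2$. Fix $j$ and put $v=x_j-y_j$. Apply Lemma 13 at a maximum point of $Q_v$. By Lemma 9 and (1), there are a label with $w_\nu(R)=1$ and a rotation $g_0\in r_i$ such that

$$|F_v(g_0\gamma_\xi)|\ge\tfrac12\max\sqrt{Q_v}\ge\frac{\|v\|}{2\sqrt D}.$$

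The first two components of $Y_\nu$ give $w_\nu(R')\ge1-\epsilon$ and $\operatorname{dist}(r_i,r'_i)=O(\epsilon)$. In the third component of $Y_\nu(y,R')$, replace the weight by $1$ and the frame by $r_i$. This changes it by $O(D\epsilon)$. Therefore

$$\Big\|\sum_{g\in r_i}F_v(g\gamma_\xi)\,gb_H\Big\|=O(D\epsilon).$$

The vectors $gb_H$ form a rotated copy of a fixed independent family. So every coefficient is $O(D\epsilon)$. Hence $\|v\|\preceq\epsilon$, which proves (5).

### D.3 Proof of Proposition 5

**Construction.** View $Y$ as a real matrix with $\dim W$ rows, and compress all rows with the same matrix. The result $\hat Y\in W^T$, where $T=\tilde O(D)$, is still equivariant.

For every $\gamma\in G$, the difference $Y(x,R)-\gamma Y(y,R')$ has $\tilde O(D)$ nonzero columns. Applying (5) to $(\gamma y,\gamma R')$ thus gives

$$d(x,y)\preceq\|\hat Y(x,R)-\gamma\hat Y(y,R')\|\qquad\text{for every }\gamma\in G.\tag{6}$$

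Let $q=2\dim W$, padding with zero columns if $T<q$. Apply the maps $E_t$ of Lemma 8 to the rows of $\hat Y$. This gives equivariant vectors $\hat Y_t\in W^q$.

Every finite orthogonal group $H$ has a max filter bank that is bi-Lipschitz for its quotient metric [13]. Such a bank is a finite tuple of functions $u\mapsto\max_{h\in H}\langle hu,z\rangle$. Fix one, $\psi_H$, on $W^q$ for each of our finitely many subgroups. Their sizes and Lipschitz bounds are absolute constants.

Use Lemma 7 to assign frames to the indices $t$, with weights $\omega_{it}$. Write $r_i=g_iH_i$. Let $\Psi_2(x,R)$ be the compression of

$$\big(\omega_{it},\ \omega_{it}\,\psi_{H_i}(g_i^{-1}\hat Y_t)\big)_{i,t}.$$

**Invariance, stability and cost.** The expression does not depend on the representatives $g_i$, and is unchanged when $x$ and $R$ are rotated together. It is polynomially bounded, and Lipschitz by the product rule. There are $\tilde O(D)$ nonzero entries, each computed from $\hat Y_t$ in constant time.

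**Discriminability.** Let $\epsilon$ be the distance between the values at $(x,R)$ and $(y,R')$ before the last compression. We may assume $\epsilon\le1/2$.

The rows of $\hat Y(x,R)$ and $\hat Y(y,R')$ span a space $U$ of dimension at most $q$. Choose $t$ for $U$ as in Lemma 8, and choose $i$ with $\omega_{it}(R)=1$. Then $\omega_{it}(R')\ge1-\epsilon$, so the two values of $\psi_{H_i}$ differ by $\preceq\epsilon$. Its lower Lipschitz bound gives $h\in H_i$ such that $\gamma=g_ih(g_i')^{-1}$ satisfies

$$\|\hat Y_t(x,R)-\gamma\hat Y_t(y,R')\|\preceq\epsilon.$$

Every row of $\hat Y(x,R)-\gamma\hat Y(y,R')$ lies in $U$. By the choice of $t$, this matrix has norm $\preceq\epsilon$. Inequality (6) now gives $d(x,y)\preceq\epsilon$. ∎
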